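# Provably strong formulations for multi-row layout problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multi-row facility layout problem (MRFLP), $n$ departments of given lengths are placed without overlap in $m$ rows so as to minimize a weighted sum of distances between their centers. Fischer, Fischer and Hungerländer gave a mixed-integer formulation for one fixed row assignment and solved the MRFLP by enumerating assignments. We present two formulations that cover all assignments at once. The first has $O(n^3)$ variables and constraints, and its linear relaxation is within a factor $O(m^2\log n)$ of the optimum. The second is a shortest path linear program without integer variables or big-M constants. For integer lengths at most $\lambda$ it has $O(nm2^n(2\lambda+1)^m)$ variables. For arbitrary lengths and fixed $m$ its size is still single-exponential, with base 4 for two rows, and base 2 suffices if a factor $1+\varepsilon$ is tolerated. We also show that, for suitable integer lengths at most $2n$, every exact linear formulation needs at least $1.5^{n-m-1}$ inequalities.

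**Keywords** Facility layout · Integer programming · Integrality gap · Extended formulations

**Mathematics Subject Classification** 90C10 · 90C27 · 90C39

## 1 Introduction

This paper studies how strong a formulation of the *Multi-Row Facility Layout Problem* (MRFLP) of a given size can be. We first define the problem and review the work closest to ours.

**The multi-row facility layout problem** We are given departments $[n]=\{1,\dots,n\}$ with lengths $\ell_i>0$, connectivities $w_{ij}\ge0$ and $m$ rows, where $2\le m\le n$. A *layout* consists of rows $r\in[m]^n$ and center positions $p\in\mathbb R^n$ such that
$$|p_i-p_j|\ge\tfrac12(\ell_i+\ell_j)\qquad\text{whenever } i\ne j,\ r_i=r_j .$$
Its distance vector is $d(p)=(|p_i-p_j|)_{i<j}$, and we minimize $w^\top d(p)$. In the FR-MRFLP the row assignment $r$ is prescribed. We write $\ell(U)=\sum_{i\in U}\ell_i$, $L=\ell([n])$ and $\lambda=\max_i\ell_i$.

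Fischer, Fischer and Hungerländer [12, Theorem 4] formulated the FR-MRFLP as a mixed-integer linear program (MILP) with betweenness variables and big-M constraints. They solve the MRFLP by running through the row assignments, of which there are at least $m^n/m!$ before pruning. As future work they suggest stronger relaxations and a single model that includes the assignment. MILP models with free assignment are given in [1, 4, 19] for two rows and in [3] for several rows, and a semidefinite approach is given in [13]. Dahlbeck et al. [6] derive lower bounds for two rows from star inequalities and parallel machine scheduling. For $m\ge2$ and general lengths we know of no earlier relaxation with a proven logarithmic gap, and of no earlier exact method with a proven running time $2^{O(n)}$.

**Further relevant layout problems** More is known for one row. Picard and Queyranne [17] solve this case by dynamic programming over the $2^n$ subsets of departments. Amaral and Letchford [2] study its distance polytope and relate it to cuts. For the linear arrangement problem, the spreading metrics of Even et al. [7] yield an $O(\log n)$-approximation [18], and semidefinite programming improves the factor to $O(\sqrt{\log n}\log\log n)$ [5, 9]. With several rows, centers may coincide and optimal layouts may contain spaces. The order of the departments then no longer determines their positions.

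**Illustration** Let $m=2$, $\ell=(2,2,4)$, $w_{12}=w_{23}=1$ and $w_{13}=3$. An optimal layout is $r=(1,1,2)$, $p=(0,2,0)$. A point moving from left to right first meets the centers of 1 and 3. At that moment the two rows are occupied for another 1 and 2 units, respectively. After a step of length 2 there is room to center department 2 in row 1. The step separates $\{1,3\}$ from $\{2\}$ and costs $2(w_{12}+w_{23})=4$, which is the objective value. Our second model is built from such steps.

**Contributions and outline** We extend Theorem 4 of [12] from one row assignment to all of them, and we add guarantees on the strength of the formulation.

- In Sect. 2 we give an MILP with $O(n^3)$ variables and constraints. Its integrality gap is $O(m^2\log n)$ for the MRFLP and $O(m\log n)$ for the FR-MRFLP. In comparison, the double-row model of [19] has gap $\Omega(n)$.
- In Sect. 3 we give a linear program with no gap at all. For fixed $m$ and polynomially bounded integer lengths, it solves the whole MRFLP in time $2^n$ times a polynomial, as [17] does for one row. For fixed $m$ and arbitrary lengths, the base is 4 if $m=2$ and $8m-10$ otherwise.
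- In Sect. 4 we show that for fixed $m$ no exact linear formulation has a base below 1.5, even for small integer lengths.

Section 5 lists open questions. All results are worst-case guarantees, and we report no computational experiments.

## 2 An MILP model for the MRFLP with free row assignment

### 2.1 The model

The binary variable $y_{ih}$ assigns department $i$ to row $h$. The binary variable $\alpha_{ij}$, $i\neq j$, forces $i$ to lie left of $j$. We also use positions $p_i\in\mathbb R$, distances $d_{ij}=d_{ji}\ge0$ with $d_{ii}=0$, and continuous variables $v_{ij},u_{ijk}\ge0$. Indices $i,j,k\in[n]$ may coincide unless stated otherwise. The model $\mathrm{IP}_{\mathrm{MRFLP}}$ minimizes $\sum_{i<j}w_{ij}d_{ij}$ subject to

$$\sum_{h\in[m]} y_{ih}=1,\tag{1}$$
$$\alpha_{ij}+\alpha_{ji}\ge y_{ih}+y_{jh}-1,\qquad i\ne j,\ h\in[m],\tag{2}$$
$$p_j-p_i\ge\tfrac12(\ell_i+\ell_j)-L(1-\alpha_{ij}),\qquad i\ne j,\tag{3}$$
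$$d_{ij}\ge p_j-p_i,\qquad d_{ij}\ge\tfrac12(\ell_i+\ell_j)(\alpha_{ij}+\alpha_{ji}),\qquad i\ne j,\tag{4}$$
$$d_{ik}\le d_{ij}+d_{jk},\tag{5}$$
$$v_{ij}\ge1-2d_{ij}/\ell_j,\qquad \sum_{k\in[n]} v_{ik}\le m,\tag{6}$$
$$u_{ijk}+u_{ikj}=1,\qquad \sum_{k\in[n]}\ell_ku_{ijk}\le2m\,(d_{ij}+\ell_j/4).\tag{7}$$

Constraints (1)–(5) are standard. By (6), at most $m$ departments cover a given center. Constraints (7) limit the total length that can lie near a center. They are a compact form of spreading or star inequalities in the spirit of [2, 6, 7].

**Theorem 1** *The model $\mathrm{IP}_{\mathrm{MRFLP}}$ is a formulation for the MRFLP. With $y$ fixed to a row assignment, it is a formulation for the FR-MRFLP.*

*Proof* By (1)–(4), every feasible solution describes a layout with $d\ge d(p)$.

Conversely, take any layout. Removing stretches that are empty in all rows increases no distance, so we may assume that the layout lies in $[0,L]$. Let $y$ encode its rows and let $d=d(p)$. Set $\alpha_{ij}=1$ exactly if $i$ is left of $j$ in the same row. Then (1)–(5) hold.

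Put $v_{ij}=\max\{0,1-2d_{ij}/\ell_j\}\le1$. This is positive only if $p_i$ lies in the interior of department $j$, which happens for at most one $j$ per row. So (6) holds.

Finally, let $X_j$ and $X'_j$ be uniformly distributed points of department $j$, all independent, and put
$$u_{ijk}=\Pr\big(|X_k-p_i|<|X'_j-p_i|\big).$$
Ties have probability zero, so $u_{ijk}+u_{ikj}=1$. Since there are $m$ rows, $\sum_k\ell_k\Pr(|X_k-p_i|<t)\le2mt$ for all $t\ge0$. We substitute $t=|X'_j-p_i|$ and take expectations. As $\mathbb E|X'_j-p_i|\le d_{ij}+\ell_j/4$, this gives (7). □

### 2.2 Strength of the LP relaxation

The LP relaxation allows $y$ and $\alpha$ to take values in $[0,1]$. We call a pseudometric $\rho$ an *ultrametric* if $\rho_{ik}\le\max\{\rho_{ij},\rho_{jk}\}$ for all $i,j,k$.

We use the following theorem of Fakcharoenphol, Rao and Talwar [8]. There is an absolute constant $c$ such that, for every pseudometric $d$ on $n\ge2$ points, one can sample in polynomial time an ultrametric $\rho$ with
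$$\rho_{ij}\ge d_{ij}\quad\text{and}\quad\mathbb E\rho_{ij}\le c\log n\cdot d_{ij}\qquad\text{for all } i,j.\tag{8}$$
Here $\rho$ is the leaf distance in their hierarchically well-separated tree, and points at distance zero are identified beforehand. Rounding spreading metrics through such trees is a known technique [8]. The next lemma adapts it to several rows.

**Lemma 2** *Let $d,u$ satisfy (5) and (7), and let $\rho\ge d$ be an ultrametric. Let $r$ be a row assignment and $\kappa>0$ a number such that $\max\{\ell_i,\ell_j\}\le\kappa d_{ij}$ whenever $i\ne j$ and $r_i=r_j$. Then one can construct a layout $(r,p)$ with $|p_i-p_j|\le m(\kappa+4)\rho_{ij}$ for all $i,j$.*

*Proof* We renumber the departments so that
$$\rho_{ij}=\max_{i\le t<j}\rho_{t,t+1}\qquad\text{for } i<j.$$
This is possible by induction. If the largest distance $D$ is positive, then $\rho_{ij}<D$ is an equivalence relation with at least two classes. We order each class and concatenate the orders.

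Call $(a,b)$ a *neighbor pair* if $b$ is the smallest index with $b>a$ and $r_b=r_a$. For each neighbor pair choose $t=t(a,b)$ with $a\le t<b$ and $\rho_{t,t+1}=\rho_{ab}$. Define $p_1=0$ and
$$p_{t+1}-p_t=\sum_{(a,b):\,t(a,b)=t}\tfrac12(\ell_a+\ell_b).$$
Then $p_b-p_a\ge\frac12(\ell_a+\ell_b)$ for all neighbor pairs, so $(r,p)$ is a layout.

Fix $i<j$ and put $\Delta=\rho_{ij}$. Let $U$ be the set of departments that belong to a neighbor pair with $i\le t(a,b)<j$. Each department is in at most two neighbor pairs, so $p_j-p_i\le\ell(U)$. We may assume $U\neq\emptyset$.

For such a pair and $t=t(a,b)$ we have $\rho_{ab}=\rho_{t,t+1}\le\Delta$. Hence $\ell_a,\ell_b\le\kappa\Delta$. Moreover $\rho_{at},\rho_{tb},\rho_{it}\le\Delta$, so $\rho_{ia},\rho_{ib}\le\Delta$. It follows that $U$ has diameter at most $\Delta$ with respect to $\rho$, and thus with respect to $d$.

Fix $i_0\in U$. By (7),
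$$\tfrac12\ell(U)^2=\sum_{a,k\in U}\ell_a\ell_ku_{i_0ak}\le2m\sum_{a\in U}\ell_a\Big(d_{i_0a}+\frac{\ell_a}4\Big)\le2m\,\ell(U)\Big(1+\frac\kappa4\Big)\Delta .$$
Therefore $\ell(U)\le m(\kappa+4)\Delta$. □

**Theorem 3** *Let $z^*$ be the optimal value of an MRFLP instance and let $z_{\mathrm{LP}}$ be the value of the LP relaxation of $\mathrm{IP}_{\mathrm{MRFLP}}$. Then*
$$z_{\mathrm{LP}}\le z^*\le2m(m+2)\,c\log n\cdot z_{\mathrm{LP}} .$$
*For the FR-MRFLP the factor $2m(m+2)$ can be replaced by $6m$. For rational data, a random layout whose expected value satisfies the upper bound can be computed in polynomial time.*

*Proof* The first inequality follows from Theorem 1. Take an optimal LP solution. If the rows are fixed, then by (2) and (4) they satisfy the assumption of Lemma 2 with $\kappa=2$.

Otherwise we assign the departments to rows in order of non-increasing length. When $i$ is treated, call an earlier department $j$ *close* if $d_{ij}<\ell_j/(2m)$. By (6), a close department has $v_{ij}>1-1/m$, and $v_{ii}\ge1$. With $m$ close departments we would get $\sum_kv_{ik}>m$, contradicting (6). So some row contains no close department, and we put $i$ there. The resulting assignment satisfies the assumption of Lemma 2 with $\kappa=2m$.

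In both cases we apply Lemma 2 to the ultrametric from (8) and take expectations. □

**Remark 4** We compare this with earlier models.

- Consider the double-row model of [19], as restated in [12, Appendix], with unit lengths and connectivities. Its relaxation is satisfied by equal positions, ordering variables $1/6$, betweenness variables $0$ and distances $1/3$. This solution has value $n(n-1)/6$. Summing (7) over $i$ and $j$ gives $z^*\ge n^2(n-2)/16$, so the gap is $\Omega(n)$.
- The relaxation of the basic model in [12, Theorem 4] always has value 0. To see this, average an ordering of each row with its reverse and give all departments the same position.
- Our proof also gives a guarantee for the strengthened fixed-row relaxation of [12], which includes their constraints (9), (26) and (37). For a subset $U$ of one row, these imply $\sum\ell_i\ell_jd_{ij}\ge\frac13\ell(U)\sum\ell_i\ell_j$, with both sums over the pairs in $U$. So $\ell(U)$ is at most three times the diameter of $U$ if $|U|\ge2$. The set $U$ in Lemma 2 meets no row in exactly one department. Hence $\ell(U)\le3m\Delta$, and the gap is at most $3mc\log n$.

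We do not claim that our relaxation dominates the earlier ones on every instance. Constraints (5)–(7) can, however, be added to any model with distance variables.

**Remark 5** For fixed $m$ and free rows, the order $\log n$ in Theorem 3 is attained by the usual expander example [15]. Take unit lengths and let $w$ be the adjacency matrix of a cubic expander. The middle half of the centers of any layout spans a length $\Omega(n)$, and each point of this span is crossed by $\Omega(n)$ edges. So $z^*=\Omega(n^2)$.

For the LP take $y_{ih}=1/m$, $\alpha=0$ and equal positions. Let $d$ be the graph distance multiplied by $2n/\log_3n$. Set $v_{ii}=1$ and all other $v_{ij}=0$. Let $u_{ijk}$ be $1$, $\frac12$ or $0$ according as $d_{ik}$ is less than, equal to or greater than $d_{ij}$. A ball of radius $t$ in the graph has at most $\min\{n,3^{t+1}\}$ vertices, so this solution is feasible for large $n$. Its value is $O(n^2/\log n)$.

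## 3 A network model for the MRFLP

We now close the gap completely. To treat both problems together, we give each department $i$ a non-empty set $A_i\subseteq[m]$ of admissible rows, and we consider only layouts with $r_i\in A_i$. Let
$$P=\operatorname{conv}\{d(p):(r,p)\text{ is a layout}\}+\mathbb R_+^{\binom n2}.$$
An *exact linear formulation* is a linear system whose solution set projects onto $P$. It yields the optimal value for all $w\ge0$.

### 3.1 Sweep networks

For $S\subseteq[n]$, let $\delta(S)_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $\delta(S)_{ij}=0$ otherwise. As in [17], we accumulate the objective over such cuts. Passing from a dynamic program to a linear program is standard [16]. The main task is to keep the information about the rows small.

A *sweep network* $N$ is a finite digraph whose nodes carry labels $(S,e)$ with $S\subseteq[n]$ and $e\in(\mathbb R\cup\{-\infty\})^m$. Here $S$ is the set of placed departments, and $e_h$ bounds how far row $h$ is occupied beyond the current point. There is one source, which has $S=\emptyset$. The sinks are the nodes with $S=[n]$.

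An arc from $(S,e)$ to $(S',e')$ has a *step* $g\ge0$ with $e'_h\ge e_h-g$ for all $h$. Either $S'=S$, or the arc *places* a department $k\notin S$ in a row $h\in A_k$, which means
$$S'=S\cup\{k\},\qquad e_h-g\le-\ell_k/2,\qquad e'_h\ge\ell_k/2.\tag{9}$$
The *vector* of this arc $a$ is $\gamma_a=g\,\delta(S)$. The vector of a path is the sum of the vectors of its arcs. The model $\mathrm{LP}(N)$ is
$$\min\Big\{w^\top d:\ d\ge\sum_af_a\gamma_a,\ \ f\ge0\text{ is a unit flow from the source to the sinks}\Big\}.$$
Let $P(N)$ be the projection of its feasible set onto $d$. By flow decomposition, $P(N)$ is the convex hull of the vectors of the source–sink paths plus the non-negative orthant. So $\mathrm{LP}(N)$ is a shortest path problem.

**Lemma 6** *The vector of every source–sink path is the distance vector of a layout. In particular $P(N)\subseteq P$.*

*Proof* Follow the path, and let $x$ be the sum of the steps before the current node. If the next arc has step $g$ and places $k$ in row $h$, set $r_k=h$ and $p_k=x+g$.

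By induction, at a node $(S,e)$ all departments placed in row $h$ end at or before $x+e_h$. Condition (9) gives $x+e_h\le p_k-\ell_k/2$, so no overlap arises. The distance $|p_i-p_j|$ is the sum of the steps taken while exactly one of $i,j$ is placed. □

### 3.2 Combinatorial properties of basic layouts

For a row assignment $r$ and a permutation $\pi$, let $Q(r,\pi)$ be the polyhedron given by
$$0=p_{\pi(1)}\le p_{\pi(2)}\le\dots\le p_{\pi(n)}$$
and by $p_j-p_i\ge\frac12(\ell_i+\ell_j)$ whenever $j$ is the next department after $i$ in its row, in the order $\pi$. We call its vertices *basic layouts*.

The *tight graph* of a basic layout has vertex set $[n]$ and one edge for each tight inequality. Inequalities of the first kind give *alignment edges*. Those of the second kind give *contact edges*.

**Lemma 7** *The set $P$ is the convex hull of the distance vectors of the basic layouts plus the non-negative orthant. The tight graph of a basic layout is connected.*

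*Proof* Up to translation, every layout lies in some $Q(r,\pi)$. This polyhedron is pointed. On it, $d(p)$ agrees with a linear map that is non-negative on the recession cone. This proves the first claim. If the tight graph of a vertex were disconnected, a component not containing $\pi(1)$ could be shifted slightly in both directions, a contradiction. □

In particular, basic layouts are half-integral if the lengths are integers. The existence of half-integral optimal layouts is known from [13].

Consider a basic layout and $t\in[n]$, and let $S=\{\pi(1),\dots,\pi(t)\}$. Let $b_h$ be the right end of the last department of $S$ in row $h$, or $-\infty$ if there is none. We call $(S,e)$ with $e_h=b_h-p_{\pi(t)}$ a *snapshot*. Although there are $n!$ permutations, there are few snapshots. Put
$$\beta_2=4,\qquad\beta_m=8m-10\quad(m\ge3).$$

**Lemma 8** *For arbitrary lengths, a set containing all snapshots of all basic layouts can be listed with $n^{O(m)}\beta_m^n$ arithmetic operations.*

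*Proof* Fix a snapshot. Call the last department of $S$ in a row a *terminal*. There are at most $m$ terminals, and $\pi(t)$ is one of them. Every tight edge leaving $S$ has a terminal as its end in $S$. Indeed, an alignment edge leaving $S$ starts at $\pi(t)$, and a contact edge leaving $S$ starts at the last department of $S$ in its row.

By Lemma 7, the tight graph contains a tree that includes all terminals and whose leaves are terminals. Its terminals and its vertices of degree at least three are called *key vertices*. There are at most $2m-2$ of them, and they divide the tree into at most $2m-3$ paths, called *segments*. No inner vertex of a segment is a terminal. Hence the inner vertices of a segment lie either all in $S$ or all outside $S$.

Along an edge $ij$ the position changes by $0$ or by $\pm\frac12(\ell_i+\ell_j)$. So the difference between the positions of the two ends of a segment is a linear combination of the lengths of its vertices, with coefficients in $\{0,\pm\frac12,\pm1\}$. The snapshot is therefore determined by the following data.

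1. The key vertices and their membership in $S$, the terminal of each row, the department $\pi(t)$, and, for each segment, its ordered ends, their coefficients, and whether its inner vertices lie in $S$. There are $n^{O(m)}$ choices.
2. For every other department, its segment and coefficient if it has a non-zero coefficient, and otherwise whether it lies in $S$. There are at most $4(2m-3)+2=8m-10$ choices per department.

Listing all such data proves the claim for $m\ge3$.

Now let $m=2$. With only one terminal there are no segments, so suppose that there are terminals $z_1$ and $z_2$ in rows 1 and 2, say with $z_2=\pi(t)$. A *block* is a component of the graph of contact edges. Its *range* is the closed interval spanned by its centers. Ranges of blocks in the same row are disjoint. The intersection graph of the ranges is thus a bipartite interval graph, and hence a forest. Alignment edges only join blocks whose ranges intersect. As the tight graph is connected, any two blocks with intersecting ranges must be joined by an alignment edge.

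We claim that the ranges of the blocks $B_1\ni z_1$ and $B_2\ni z_2$ intersect. Otherwise, since $p_{z_1}\le p_{z_2}$, the first department $k$ of $B_2$ has its center strictly to the right of the range of $B_1$. Consider the set $\{i:p_i<p_k\}$, which contains $z_1$ but not $k$. No alignment edge leaves it. No contact edge of row 2 leaves it, because $k$ starts a block. The successor of $z_1$ in row 1, if any, has position at least $p_{z_2}\ge p_k$ and so is not in $B_1$. Hence no contact edge of row 1 leaves the set either. This contradicts connectivity.

So we may choose as our tree a path from $z_1$ to $z_2$ that runs along $B_1$, uses one alignment edge, and continues along $B_2$. We add the two ends of that edge, with their coefficients, to the data in item 1. All other inner vertices have coefficient $\pm1$. This leaves four choices per department in item 2. □

### 3.3 Networks of single-exponential size

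**Theorem 9** *For all admissible row sets, and in particular for the MRFLP and the FR-MRFLP, there are sweep networks $N$, independent of $w$, with the following properties.*

*(a) For integer lengths, $P(N)=P$ and $N$ has at most $(nm+1)\,2^n(2\lambda+1)^m$ arcs.*

*(b) For arbitrary lengths, $P(N)=P$ and $N$ has $n^{O(m)}\beta_m^n$ arcs.*

*(c) For arbitrary lengths and $0<\varepsilon\le1$, we have $(1+\varepsilon)P\subseteq P(N)\subseteq P$ and $N$ has $2^n(n/\varepsilon)^{O(m)}$ arcs.*

*Up to a factor polynomial in $n$, these numbers also bound the arithmetic operations and comparisons needed to find an optimal layout in (a) and (b), and a layout of value at most $(1+\varepsilon)z^*$ in (c).*

*Proof* By Lemmas 6 and 7, it suffices to find for each basic layout a source–sink path whose vector is at most $d(p)$, or at most $(1+\varepsilon)d(p)$ in (c). We use the identity
$$d(p)=\sum_{t=1}^{n-1}\big(p_{\pi(t+1)}-p_{\pi(t)}\big)\,\delta(\{\pi(1),\dots,\pi(t)\}).\tag{10}$$

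(a) The nodes are all $(S,e)$ with $e_h\in\frac12\mathbb Z\cap[-\lambda/2,\lambda/2]$. At the source, $e_h=-\lambda/2$ for all $h$. Each node has an arc with step $\frac12$ that replaces every $e_h$ by $\max\{e_h-\frac12,-\lambda/2\}$. For all $k\notin S$ and $h\in A_k$ with $e_h\le-\ell_k/2$, it also has an arc with step 0 that places $k$ in row $h$ and changes $e_h$ to $\ell_k/2$.

A basic layout is half-integral. Move a point $x$ from 0 to the right in steps of $\frac12$, and place the departments in the order $\pi$ when $x$ reaches their centers. Throughout, $e_h=\max\{b_h-x,-\lambda/2\}$, where $b_h$ is the current right end of row $h$. So all required placing arcs exist. By (10) we obtain a walk with vector $d(p)$. Deleting the loops of the network does not increase this vector and makes the network acyclic.

(b) Let $V$ consist of the set from Lemma 8 and the source $(\emptyset,(-\infty,\dots,-\infty))$. Joining all compatible nodes of $V$ directly could need too many arcs. Instead, for each triple $(S,k,h)$ with $k\notin S$ and $h\in A_k$, we add a separate set of auxiliary nodes $(S,\bar e)$, all with $\bar e_h=-\ell_k/2$.

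- For each $(S,e)\in V$, put $g=\max\{0,e_h+\ell_k/2\}$. Add the auxiliary node with $\bar e_q=e_q-g$ for $q\ne h$, and an arc with step $g$ from $(S,e)$ to it.
- For each $(S\cup\{k\},e')\in V$ with $e'_h=\ell_k/2$, add the auxiliary node with $\bar e_q=e'_q$ for $q\ne h$. Join it to $(S\cup\{k\},e')$ by an arc with step 0 that places $k$ in row $h$.
- Identify auxiliary nodes of the triple that have equal labels. Put two of them in the same class if their coordinates $q\ne h$ differ by a common real constant. Sort each class in decreasing order, and join each node to the next by an arc whose step is that constant.

This is a sweep network with $O(nm|V|)$ arcs.

Let $(S,e)$ and $(S\cup\{k\},e')$ be consecutive snapshots of a basic layout. Let $h=r_k$, and let $g^*$ be the distance between their two current centers. Feasibility gives $g^*\ge g$, and $e'_q=e_q-g^*$ for $q\ne h$. So the two associated auxiliary nodes lie in the same class, and the second is reachable from the first. The total step between the snapshots is $g^*$, or only $g$ if all coordinates $q\ne h$ are $-\infty$. The source is joined to the first snapshot in the same way, with step 0. By (10), the resulting path has vector at most $d(p)$.

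(c) Let $K=\lceil3n/\varepsilon\rceil$, $\eta=1/(2K)$ and
$$\Gamma=\{z\eta\ell_i:\ i\in[n],\ z\in\mathbb Z,\ |z|\le K\}.$$
This set contains all numbers $\pm\ell_i/2$. For $x\le\lambda/2$, let $\operatorname{up}(x)$ be the least element of $\Gamma$ that is at least $x$.

The nodes are all $(S,e)$ with $e\in\Gamma^m$, and the source is as in (a). For every step $g\in2\Gamma$ with $g\ge0$, and all $k\notin S$ and $h\in A_k$ with $e_h-g\le-\ell_k/2$, there is an arc placing $k$ in row $h$. Its head has $e'_h=\ell_k/2$ and $e'_q=\operatorname{up}(e_q-g)$ for $q\neq h$. There are at most $nm2^n|\Gamma|^{m+1}$ arcs.

Given a basic layout, multiply all positions by $1+\varepsilon$. Place the departments in the order $\pi$, starting with step 0. As further steps use the stretched distances between consecutive centers, each rounded down to $2\Gamma$. By (10), the vector is at most $(1+\varepsilon)d(p)$. It remains to check that the required arcs exist.

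For the first department of a row $h$ this is clear, since $e_h=-\lambda/2$. Otherwise let $b$ follow $a$ in row $h$, and put $\mu=\max\{\ell_a,\ell_b\}$. After $a$ is placed, $e_h$ equals $\ell_a/2\le\mu/2$. The updates $e_h\mapsto\operatorname{up}(e_h-g)$ never increase it.

If $e_h-g\le-\mu/2$ at some step up to and including that of $b$, then $b$ can be placed, because $-\mu/2\in\Gamma$. Otherwise all these steps are smaller than $\mu\in2\Gamma$, and so are their unrounded values. Rounding a step then loses at most $2\eta\mu$. All values $e_h-g$ lie in $[-\mu/2,\mu/2]$, so rounding them loses at most $\eta\mu$. At the step of $b$ we therefore have
$$e_h-g\le\frac{\ell_a}2-(1+\varepsilon)\frac{\ell_a+\ell_b}2+3n\eta\mu\le-\frac{\ell_b}2,$$
since $3n\eta\le\varepsilon/2$.

In all three cases the network is acyclic and can be built by listing and sorting. A shortest path for the arc costs $w^\top\gamma_a$, together with Lemma 6, gives the desired layout. □

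**Remark 10** For integer lengths, the network in (a) has two useful variants.

- If all rows are admissible, nodes that differ by a permutation of the coordinates of $e$ can be merged, since paths in the merged network lift to the original one. This leaves $2^n\binom{2\lambda+m}{m}\le2^{n+m+2\lambda}$ nodes. So for $\lambda=O(n)$ the MRFLP is solvable in time $2^{O(n)}$ even if $m$ is part of the input.
- In the space-free problems of [12] with direct distances, all rows start at 0 and contain no spaces. Here we start with $e=0$, truncate at $-\lambda$ instead of $-\lambda/2$, and place $k$ in row $h$ only if $e_h=-\ell_k/2$. Entries above $-\lambda$ are exact, so the paths describe precisely the space-free layouts. There are at most $(nm+1)2^n(3\lambda+1)^m$ arcs.

## 4 A lower bound on the size of exact linear formulations

We now show that the exponential size in Theorem 9(a) cannot be avoided. Let $\mathrm{COR}(q)=\operatorname{conv}\{xx^\top:x\in\{0,1\}^q\}$ be the correlation polytope. Strengthening a result of Fiorini et al. [10], Kaibel and Weltge [14] proved that every polyhedron with affine image $\mathrm{COR}(q)$ has at least $1.5^q$ facets.

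**Theorem 11** *Let $n\ge m+2$, and consider $m-1$ departments of length $2n$ and $n-m+1$ departments of length 1. For the MRFLP, a face of $P$ has $\mathrm{COR}(n-m-1)$ as an affine image. Hence every exact linear formulation has at least $1.5^{n-m-1}$ inequalities. The same holds for the FR-MRFLP in which each long department has a row of its own.*

*Proof* Let $1,\dots,\nu$ be the unit departments, where $\nu=n-m+1$, and normalize $p_1=0$. Let $F_1$ be the face of $P$ on which $d_{1k}=0$ for all long departments $k$. In a layout on $F_1$, the long departments occupy $[-n,n]$ in all rows other than $r_1$.

For $j=2,\dots,\nu$, let $F_j$ be the face of $F_{j-1}$ on which $\sum_{i<j}d_{ij}$ is minimal. We claim that the layouts on $F_j$ are exactly those on $F_1$ in which, for every $i\le j$, the departments $1,\dots,i$ form a run without spaces in row $r_1$. Assume this for $j-1$. Department $j$ lies either in row $r_1$ or outside $(-n,n)$. In both cases its center is at least 1 beyond the outermost center of the run on one side. So $\sum_{i<j}d_{ij}\ge j(j-1)/2$, with equality exactly if $j$ is attached to an end of the run. Both ends are available, which proves the claim.

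On $F_\nu$, the unit departments are thus described by arbitrary signs $s_2,\dots,s_\nu\in\{-1,1\}$ that record the chosen ends. Every coordinate $d_{ij}$ with $i<j\le\nu$ occurs in one of the minimized sums. Hence the projection of $F_\nu$ onto these coordinates is bounded, and it is the convex hull of the vectors given by the sign patterns. For $i\ge2$ we have
$$p_i=s_i+\sum_{k=2}^{i-1}\frac{s_i+s_k}2=\frac i2\,s_i+\frac12\sum_{k=2}^{i-1}s_k .$$
Moreover $d_{ij}=s_j(p_j-p_i)$ for $i<j$. Consequently
$$d_{1j}-d_{ij}=\frac i2\,s_is_j+\frac12\sum_{k=2}^{i-1}s_ks_j,\qquad2\le i<j\le\nu .$$
By induction on $i$, each product $s_is_j$ is a fixed linear function of $d$.

We finish with the usual covariance map [11]. Put $x_i=(1-s_2s_i)/2$ for $3\le i\le\nu$. The vector $x$ ranges over $\{0,1\}^{\nu-2}$, and
$$x_ix_j=\tfrac14(1-s_2s_i-s_2s_j+s_is_j)$$
is an affine function of $d$. So $F_\nu$ maps affinely onto $\mathrm{COR}(\nu-2)$.

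In an exact linear formulation, the preimage of $F_\nu$ is a face of the solution set. This face has no more facets than the formulation has inequalities. The bound now follows from [14]. □

## 5 Conclusion and future work

We gave two formulations for the MRFLP that include the choice of rows. For fixed $m$, polynomial size suffices for an integrality gap of $O(\log n)$, and single-exponential size suffices for no gap. For fixed $m$ and polynomially bounded integer lengths, the best possible base for exact linear formulations lies between 1.5 and 2.

Several questions remain. We do not know whether arbitrary lengths allow an exact algorithm whose base is independent of $m$, or whether the factor $m^2$ in Theorem 3 can be reduced. It would also be worthwhile to test constraints (6) and (7) within existing branch-and-cut codes, and to prune the networks of Sect. 3 with the lower bounds of [6].
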